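# One Dephased Qubit, How Many Classical States? Two Exact Noise Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A qubit that suffers dephasing and report flips at every step can still outperform every two-state hidden Markov model (HMM). We study how large a state budget it can outperform when the noise stays fixed. For binary outputs, homogeneous HMMs and a common noise rate $\epsilon\in(0,1/2)$, the answer changes at $\epsilon=1-1/\sqrt2$. Below this rate, each large horizon $n$ has a real qubit generator at total-variation distance $1-o(1)$ from every HMM with at most a small constant times $\log n/\log\log n$ states. Conversely, $O(\log n)$ states approximate every generator to any fixed accuracy. Above this rate, a number of states depending only on $\epsilon$ reproduces every generator exactly at all horizons. A second threshold concerns individual generators: all of them have finite exact models if and only if $\epsilon\ge1/5$. We also find both thresholds for unequal noise rates. The lower bounds rest on an inequality for nonnegative realizations that needs neither zero probabilities nor complex eigenvalues. A factor $\log\log n$ remains open, as does boundedness at the rate $1-1/\sqrt2$ itself.

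## 1 Introduction

How many classical states can one qubit replace if it is noisy at every step? Anonymous (2027) certifies that a qubit with 1% dephasing and report flips fits an eight-bit law better than every two-state HMM. That paper leaves larger budgets open and cautions that their separation margins may be negligible.

We determine how far this comparison can be pushed within its noise model. Depolarizing noise would give a simple answer. It maps all states into a smaller Bloch ball, and one polytope around that ball supplies a classical model for every instrument. Dephasing leaves the two poles pure. Their neighborhoods contain infinitely many scales, and the report flips decide whether a classical model must resolve them.

At the noise rate of Anonymous (2027), and within the same family of real instruments, the excluded budget can grow from two states to order $\log n/\log\log n$ while the margin tends to one. No qubit at that noise rate keeps a fixed margin beyond order $\log n$ states. We locate the noise level at which this growth stops, and a different level at which every generator acquires a finite exact model.

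The separating laws have Hankel rank at most three and satisfy feasible three-state recurrences. Rank and Cayley–Hamilton certificates therefore give a zero floor for them at three states. Our comparator is the homogeneous HMM, and the statements are asymptotic. They do not improve the numerical floors at horizon eight.

## 2 Noisy generators and the memory comparison

A binary qubit instrument is a pair of completely positive maps $\mathcal K_0,\mathcal K_1$ on complex $2\times2$ matrices whose sum $\mathcal K$ preserves trace. Fix $\kappa,\nu\in(0,1)$. Dephasing $\mathcal D_\kappa$ multiplies off-diagonal entries by $\kappa$. A report is correct with probability $p=(1+\nu)/2$ and flipped with probability $q=(1-\nu)/2$. With $M_w=M_{w_n}\cdots M_{w_1}$, the symbol maps and word probabilities are

$$M_y=\mathcal D_\kappa\circ(p\mathcal K_y+q\mathcal K_{1-y}),\qquad P_\rho(w)=\operatorname{tr}M_w\rho. \tag{1}$$

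A *generator* is an instrument together with an initial density matrix. An instrument is *elementary* if each $\mathcal K_y$ has a single real Kraus matrix. Anonymous (2027) uses elementary instruments and real pure initial states, with $\kappa=1-\epsilon$ and $\nu=1-2\epsilon$.

A homogeneous $k$-state HMM gives a word probability $\pi B_{w_1}\cdots B_{w_n}\mathbf 1$. Here $B_0,B_1$ are nonnegative, $B_0+B_1$ is stochastic, and $\pi$ is any probability row. Write $d_{n,k}$ for the total-variation (TV) distance from a generator's length-$n$ law to this class. By the triangle inequality, $d_{n,k}$ is the largest margin by which the generator beats the class on any target. Its *exact memory* is the least $k$, possibly infinite, for which one HMM matches every word.

Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $\kappa,\nu$ unless stated otherwise.

### 2.1 Two ratios decide the memory

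Define

$$\mu_1=\frac{\kappa}{\sqrt{1-\nu^2}}=\frac{\kappa}{2\sqrt{pq}},\qquad \mu_2=\kappa\,\frac{1+\nu^2}{1-\nu^2}=\kappa\,\frac{p^2+q^2}{2pq}. \tag{2}$$

Then $\mu_1<\mu_2$.

**Theorem 1 (classical memory at fixed noise).** Fix $\kappa,\nu\in(0,1)$.

**(a)** For every generator, every $n\ge1$ and every $0<\delta\le1/2$, some $k\le C\log(n/\delta)$ has $d_{n,k}\le\delta$.

**(b)** Suppose $\mu_2>1$. For each sufficiently large $n$ there is an elementary instrument, depending on $n$, such that from every real initial state

$$d_{n,k}\ge1-\exp(-n^{1/3})\qquad\text{for all }k\le\frac{\log n}{C\log\log n}.$$

**(c)** If $\mu_2<1$, every generator has exact memory at most $C$.

**(d)** Every generator has finite exact memory if and only if $\mu_1\le1$. If $\mu_1>1$, one fixed elementary instrument with a real pure initial state has

$$d_{n,k}\ge\exp(-Ck\log2k)\qquad\text{for all }k\ge1,\ n\ge Ck\log2k.$$

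The upper bounds allow complex instruments with any number of Kraus matrices. At a common noise rate, $\mu_1^2=(1-\epsilon)/(4\epsilon)$ and $\mu_2=(1-2\epsilon+2\epsilon^2)/(2\epsilon)$, which gives Table 1.

*Table 1: The three regimes at a common noise rate. The last column is the worst case over generators at horizon $n$.*

| Noise rate | Exact memory | States for TV error $1/2$ |
|---|---|---|
| $0<\epsilon<1/5$ | Can be infinite | $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| $1/5\le\epsilon<1-1/\sqrt2$ | Always finite, with no uniform bound | $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| $1-1/\sqrt2<\epsilon<1/2$ | Uniformly bounded | $O(1)$ |

With perfect reports, the lower bounds in (b) and (d) hold for every $\kappa\in(0,1)$. To see this, choose $\nu$ close enough to one that $\mu_1>1$. Adding flips to an HMM keeps its state count, and adding them to two laws cannot increase their distance. Thus even 99% dephasing does not by itself bound the classical memory.

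## 3 A floor from one negative mode

### 3.1 Hiding a negative mode costs states

If $0<b<c$ and $r>0$, the sequence $ub^l-rc^l$ eventually becomes negative, so no nonnegative matrix generates it. The next statement bounds how well a small matrix can imitate its first few terms.

**Proposition 2 (negative-mode inequality).** Let $0<b<c<1$, $|u|\le1$ and $r,\delta>0$. Let $B$ be a nonnegative $k\times k$ matrix of spectral radius at most one, and let $\pi,v$ be nonnegative vectors with

$$|\pi B^lv-(ub^l-rc^l)|\le\delta\qquad(0\le l\le k+1).$$

If an integer $L\ge k$ satisfies $(b/c)^L\le(1-b/c)\delta$, then

$$r\le\delta\,\big((3L)^9/c\big)^{k+2}. \tag{3}$$

In particular, for $\delta\le1/2$,

$$\log(r/\delta)\le Ck\log\big(2k+\log(1/\delta)\big), \tag{4}$$

where $C$ is uniform over compact subsets of $\{0<b<c<1\}$.

*Proof sketch.* Delete hidden states until the spectral radius is at most $c$. Each deleted state is revisited so often that its walks are mostly long, and long walks carry little weight. After each deletion, the error estimate must be continued to a larger circle. Nonnegativity of $\operatorname{tr}B^j$ makes the losses from these continuations telescope. At the end, nothing remains to offset $-rc^l$. Appendix A gives the full proof.

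### 3.2 A fixed qubit with no finite model

Take upper triangular Kraus matrices, so that $|0\rangle$ is absorbing. Symbol $y$ then has three eigenvalues $a_y,c_y,b_y$. They belong to the population of $|0\rangle$, the coherence, and the population of $|1\rangle$. When $\mu_1>1$, we can arrange

$$b_0<c_0,\qquad a_1<c_1. \tag{5}$$

As a function of $l$, the probability of $0^l1^m$ has modes $a_0^l,c_0^l,b_0^l$. The coefficient of $a_0^l$ is $O(a_1^m)$. The coefficient of $c_0^l$ is negative and of order $c_1^m$. Their ratio grows exponentially, so (4) excludes every fixed state budget (Appendix B.2).

### 3.3 A small rotation makes the discrepancy recur

When $\mu_2>1$, we can arrange the weaker pattern

$$b_0<c_0,\qquad a_1<b_1. \tag{6}$$

Add a rotation by a small angle $\theta$ at each step. A long run of ones now moves the conditional state away from $|0\rangle$, whatever came before. For the words $1^m0^l1^m$, the normalized coefficients of the two slowest modes are $O(\theta^2)$ and of order $\theta$. We choose the sign of $\theta$ to make the second one negative.

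By (4), every small HMM misses one of these word probabilities by at least a fixed power of $|\theta|$. When $|\theta|$ is a small negative power of $n$, a single output of length $n$ reveals the discrepancy (Appendices B.3 and B.4).

On real symmetric matrices, both symbol maps are $3\times3$ with eigenvalues in $(0,1)$. Each therefore has the characteristic polynomial of a diagonal substochastic matrix. The law satisfies the corresponding three-state recurrences in every context, and its Hankel tables have rank at most three.

## 4 What the noise removes

### 4.1 Logarithmically many scales suffice

Call $\sqrt{\rho_{11}/\rho_{00}}$ the *scale* of a state. A dephased state is a mixture of the poles and a bounded number of pure states from any nearby scale. A geometric grid of scales between $\delta/n$ and $n/\delta$ therefore handles every state that is not almost diagonal. This gives Theorem 1(a) (Appendix C.1).

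### 4.2 Report flips limit the coherence

When $|0\rangle$ is absorbing, the Kantorovich inequality gives

$$|c_y|\le\mu_1\sqrt{b_0+b_1}\;a_y,\qquad |c_y|\sqrt{b_{y'}}\le\mu_2\,b_y\sqrt{a_{y'}} \tag{7}$$

for all symbols $y,y'$. The first inequality excludes (5) when $\mu_1\le1$, and the second excludes (6) when $\mu_2\le1$. Appendix C turns them into invariant polyhedral cones. For $\mu_1\le1$, each instrument has such a cone. For $\mu_2<1$, the number of its generators is locally bounded, and compactness makes the bound uniform.

## 5 Relation to prior work

Quantum generators without finite HMMs are known (Monras & Winter, 2014; Fanizza et al., 2024). The closest result is Theorem 6 in the arXiv version of Fanizza et al. For a depolarized qubit family, it gives a worst-case exact-memory bound of order $\epsilon^{-1/2}$ as the noise rate $\epsilon$ tends to zero. It uses complex eigenvalues, is finite at each fixed rate, and leaves approximate simulation open. Theorem 1 gives unbounded and infinite memory at fixed noise. It also treats approximation, with nearly matching upper bounds.

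Anonymous (2027) supplies the noise model and the comparator. That paper also uses a forced negative continuation to exclude two-state models. Proposition 2 is a quantitative version of this idea for every state budget. Slim (2026) proves exact quadratic separations in dimension. Lóio et al. (2026) find model-dependent noise levels at which a fixed Pauli representation becomes a Markov chain. Our thresholds range over all binary qubit instruments and all homogeneous HMMs.

Benvenuti & Farina (1999) showed that three positive poles, the middle one with a negative residue, can force large nonnegative realizations. Our sequences have this shape. Their bound and that of Nagy & Matolcsi (2003) use zeros of the sequence. Czaja et al. (2006, Remark 4.2) treat small perturbations of the Benvenuti–Farina family and ask for a general approach without zeros. Report flips make every word probability positive, so we need such an approach. Proposition 2 provides one for sequences of this shape and also tolerates error.

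Realization by invariant polyhedral cones is classical (Ohta et al., 1984), as is the use of a small cone around a dominant direction (Anderson et al., 1996). Our continuation estimate adapts the Bernstein–Walsh argument. The condition $\mu_1\le1$ reads $\kappa^2+\nu^2\le1$, which has the form of Busch's (1986) criterion for jointly measuring two orthogonal unsharp spins. We do not use that result.

## 6 Discussion

When $\mu_2>1$, simulating a noisy qubit to TV error $1/2$ takes $\log_2\log n+O(\log\log\log n)$ bits of homogeneous classical memory in the worst case. A larger state budget can thus be excluded with a margin near one. Part (a) shows the price: a fixed margin against $k$ states requires a horizon exponential in $k$.

We have not removed the factor $\log\log n$ or decided boundedness on the curve $\mu_2=1$. The constant in (c) comes from compactness and is not explicit. The lower bounds use homogeneity and do not apply to models with a free external clock.

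## AI use statement

An AI system produced this paper. All results are proved in the appendices, and none relies on computation. The proofs have not been independently reviewed.

## A The negative-mode inequality

This appendix proves Proposition 2. Put $m=k+2$ and $\eta=1/(2kL)$. For a set $S$ of hidden states, restrict $\pi,B,v$ to $S$ and define

$$g_S(l)=\pi_SB_S^lv_S,\qquad e_S(l)=g_S(l)-ub^l+rc^l,\qquad E_S(x)=\sum_{l\ge0}e_S(l)x^l,$$

$$Q_S(x)=(1-bx)(1-cx)\det(I-xB_S).$$

For $S=\emptyset$, take $g_S=0$, determinant one and spectral radius zero. The product $E_SQ_S$ is a polynomial of degree at most $k+1$.

Let $\tau_S$ be the larger of $c$ and the spectral radius of $B_S$, and put $R_S=(1-\eta)/\tau_S\ge1/2$. Deleting a state cannot decrease $R_S$. For $|x|\le R_S$,

$$\log\frac1{Q_S(x)}=\sum_{j\ge1}\frac{t_j}{j}x^j,\qquad t_j=b^j+c^j+\operatorname{tr}B_S^j\ge0. \tag{A.1}$$

Each linear factor of $Q_S$ has modulus at least $\eta$ on this disc. Hence $\eta^m\le Q_S(R)\le1$ for $0\le R\le R_S$. Write $\|E\|_R=\max_{|x|=R}|E(x)|$ and

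$$\Psi_S(R)=\|E_S\|_R\,Q_S(R)^2R^{-m}.$$

### A.1 Moving to a larger circle

We claim that $\Psi_S$ is nonincreasing on $(0,R_S]$. Drop the subscript and let $R\le R'\le R_S$. The polynomial $\widetilde Q(x)=(x/R)^mQ(R^2/x)$ has degree $m$ and no zeros in $|x|\ge R$. Since $Q$ is real, $|\widetilde Q|=|Q|$ on $|x|=R$. The maximum principle, applied to $EQ/\widetilde Q$ outside that circle, gives

$$|E(R'e^{i\vartheta})|\le\|E\|_R\Big(\frac{R'}R\Big)^m\frac{|Q(R''e^{i\vartheta})|}{|Q(R'e^{i\vartheta})|},\qquad R''=\frac{R^2}{R'}.$$

By (A.1) and $R'^j+R''^j\ge2R^j$, the logarithm of the last quotient is

$$\sum_j\frac{t_j}j(R'^j-R''^j)\cos j\vartheta\le2\sum_j\frac{t_j}j(R'^j-R^j)=2\log\frac{Q(R)}{Q(R')}.$$

This proves the claim.

### A.2 Deleting a frequently revisited state

Suppose $\tau_S>c$, and put $R=R_S$. By Perron–Frobenius, $\tau_S$ is an eigenvalue of $B_S$. Let $\Gamma_i=[(I-RB_S)^{-1}]_{ii}$. Every eigenvalue $\lambda$ contributes $1/(1-R\lambda)$, which has positive real part, to $\sum_i\Gamma_i$. The eigenvalue $\tau_S$ contributes $1/\eta$. Also $(B_S^l)_{ii}\le\tau_S^l$. Some state $i$ therefore satisfies

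$$2L=\frac1{k\eta}\le\Gamma_i\le\frac1\eta.$$

Put $S'=S\setminus\{i\}$. The series $H=E_S-E_{S'}$ sums the weights of the walks in $S$ that visit $i$. Cutting a walk at these visits gives $H=UV/(1-F)$. Here $U$ counts the part before the first visit, $V$ the part after the last, and $F$ a first return. All three have nonnegative coefficients.

Since $1/(1-F(R))=\Gamma_i\ge2L$, we have $F(R)^L\ge1/2$. Walks with at least $L$ returns have generating function $F^LH$ and length at least $L$. Consequently,

$$\tfrac12H(R)\le\sum_{l\ge L}g_S(l)R^l\le\sum_{l\ge L}e_S(l)R^l+\sum_{l\ge L}(b/c)^l\le(L+1)\|E_S\|_R+\delta.$$

The last step subtracts the first $L$ terms from $E_S(R)$ and bounds each by Cauchy's estimate. As $\|H\|_R=H(R)$, it follows that

$$\|E_{S'}\|_R\le(2L+3)\|E_S\|_R+2\delta.$$

Cramer's rule gives $Q_{S'}(R)=\Gamma_iQ_S(R)$. Using Section A.1, $Q_{S'}(R)\le1$ and $R\ge1/2$, we obtain

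$$\Psi_{S'}(R_{S'})\le\Psi_{S'}(R)\le(2L+3)\eta^{-2}\Psi_S(R_S)+2^{m+1}\delta. \tag{A.2}$$

### A.3 Starting and ending the deletion

Start with the full state set $S$. The coefficients of $Q_S$ have absolute sum at most $2^m$. Each coefficient of $E_SQ_S$ involves only $e_S(0),\dots,e_S(k+1)$, so it has modulus at most $2^m\delta$. Also $|Q_S|\ge2^{-m}$ on $|x|=1/2$. Thus

$$\Psi_S(R_S)\le\Psi_S(1/2)\le2\cdot8^m\delta.$$

After at most $k$ deletions we reach a set $S$ with $\tau_S=c$. Iterating (A.2) gives

$$\Psi_S(R_S)\le2\cdot8^m(6L\eta^{-2})^k\delta,\qquad\text{so}\qquad\|E_S\|_{R_S}\le2\delta\,(48L\eta^{-4}/c)^m.$$

Finally, $g_S(L)\ge0$ implies $rc^L\le b^L+|e_S(L)|$. Cauchy's estimate and $(1-\eta)^{-L}\le2$ give $r\le\delta+2\|E_S\|_{R_S}$. Since $\eta^{-1}\le2L^2$, we have $r\le5\delta(768L^9/c)^m$, which implies (3). Taking $L=k+\lceil C\log(1/\delta)\rceil$ gives (4). □

## B The separating generators

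Both this appendix and the next use one inequality. Since $\mathcal D_\kappa=\kappa\,\mathrm{id}+(1-\kappa)\operatorname{diag}$ and $p>q$, every instrument satisfies

$$M_y\rho\succeq(1-\kappa)q\operatorname{diag}(\mathcal K\rho)\qquad(\rho\succeq0). \tag{B.1}$$

Below, Proposition 2 is applied with $u=O(1)$, after dividing the sequence by a constant.

### B.1 Triangular instruments

Write a real symmetric matrix as the column $(s,x,z)=(\rho_{00},\rho_{10},\rho_{11})$. Choose positive $A_y,D_y$ with $A_0^2+A_1^2=1$ and $\beta=D_0^2+D_1^2<1$. Put

$$K_y=\begin{pmatrix}A_y&F_y\\0&D_y\end{pmatrix},\qquad(F_0,F_1)=\sqrt{1-\beta}\,(-A_1,A_0).$$

Then $\sum_yK_y^{\mathsf T}K_y=I$. With $\langle X,Y\rangle_y=pX_yY_y+qX_{1-y}Y_{1-y}$, the symbol maps are

$$M_y=\begin{pmatrix}a_y&g_y&*\\0&c_y&h_y\\0&0&b_y\end{pmatrix},\qquad
\begin{aligned}&a_y=\langle A,A\rangle_y,\quad b_y=\langle D,D\rangle_y,\quad c_y=\kappa\langle A,D\rangle_y,\\&g_y=2\langle A,F\rangle_y,\quad h_y=\kappa\langle F,D\rangle_y.\end{aligned}$$

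If $b_0<c_0$, then $c_0^2<a_0b_0$ gives $c_0<a_0$. In that case $M_0$ has eigenvectors $v_a=(1,0,0)$, $v_c=(*,1,0)$ and $v_b=(*,*,1)$. The $v_c$-coordinate of $\rho$ is

$$\ell_c(\rho)=x+\frac{h_0}{c_0-b_0}\,z. \tag{B.2}$$

### B.2 The lower bound in Theorem 1(d)

Assume $\kappa^2+\nu^2>1$, and choose $\vartheta\in(0,\pi/2)$ with $\kappa\sin\vartheta+\nu\cos\vartheta>1$. Take

$$A=(\cos\tfrac\vartheta2,\sin\tfrac\vartheta2),\qquad D=\sqrt\beta\,(\sin\tfrac\vartheta2,\cos\tfrac\vartheta2).$$

As $\beta\to1$, both $a_1$ and $b_0$ tend to $(1-\nu\cos\vartheta)/2$, and both $c_y$ tend to $(\kappa\sin\vartheta)/2$. Fix $\beta<1$ for which (5) holds. Note that $g_1=2\nu\sqrt{1-\beta}\,A_0A_1>0$.

Start from the unit vector $(\cos t,-\sin t)$. For a small fixed $t>0$, its coordinate (B.2) is negative. Triangularity gives

$$\operatorname{tr}M_1^mv_a=a_1^m,\qquad\operatorname{tr}M_1^mv_c=\frac{g_1}{c_1-a_1}\,c_1^m+O(a_1^m),\qquad\operatorname{tr}M_1^mv_b=O(1).$$

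For large $m$, uniformly in $l$, it follows that

$$P_\rho(0^l1^m)=ub_0^l-rc_0^l+O(a_1^m),\qquad u=O(1),\quad r\ge c_1^m/C.$$

Suppose a $k$-state HMM is within TV distance $a_1^m$ at a horizon $n\ge m+k+1$. It then matches these prefix probabilities within $a_1^m$ for $l\le k+1$. Apply (4) with $B=B_0$, $v=B_1^m\mathbf 1$ and $\delta$ a constant multiple of $a_1^m$:

$$m\log(c_1/a_1)\le Ck\log(2k+Cm).$$

This fails for $m=\lceil C'k\log2k\rceil$ when $C'$ is large. For that $m$ we have $d_{n,k}\ge a_1^m$, which is the stated bound. In particular the exact memory is infinite. □

### B.3 The rotated instrument

Assume $\mu_2>1$. Let $\Sigma=p^3+q^3$ and $\beta_*=pq/\Sigma$. Since $\Sigma=1-3pq$ and $pq<1/4$, we have $\beta_*<1$. Take

$$A=(p^{3/2},q^{3/2})/\sqrt\Sigma,\qquad D=\sqrt\beta\,(\sqrt q,\sqrt p).$$

Direct substitution gives

$$a_1=\beta_*(p^2+q^2),\qquad b_1=\beta(p^2+q^2),\qquad b_0=2\beta pq,$$

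$$c_0=\kappa\sqrt{\beta\beta_*}\,(p^2+q^2),\qquad c_1=2\kappa\sqrt{\beta\beta_*}\,pq,$$

$$(h_0,h_1)=\kappa\sqrt{\beta(1-\beta)/\Sigma}\;\big(pq(p-q),\ p^3-q^3\big).$$

At $\beta=\beta_*$ we have $c_0/b_0=\mu_2$ and $c_1<a_1=b_1$. Fix $\beta$ slightly above $\beta_*$. Then

$$0<b_0<c_0<a_0<1,\qquad0<c_1<a_1<b_1<1,\qquad h_0,h_1>0. \tag{B.3}$$

Replace $K_y$ by $K_y\left(\begin{smallmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{smallmatrix}\right)$, and call the resulting maps $M_y(\theta)$. For small $|\theta|$ their eigenvalues $a_y(\theta),b_y(\theta),c_y(\theta)$ are real and simple. The eigenvalues and spectral projectors are analytic in $\theta$.

**Long runs of ones.** Put $\lambda=b_1(\theta)$. There is a fixed $\varsigma<1$ such that, uniformly over small $\theta$ and real density matrices $\rho$,

$$\lambda^{-m}M_1(\theta)^m\rho=\phi(\rho)\,\sigma+O(\varsigma^m).$$

The limiting projector is a positive map of rank one. We may therefore take $\sigma$ to be a density matrix and $\phi=(\phi_s,\phi_x,\phi_z)$ to be nonnegative on states. At $\theta=0$,

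$$\sigma=\sigma_z\Big(*,\ \frac{h_1}{b_1-c_1},\ 1\Big),\qquad\phi=(0,0,1/\sigma_z),\qquad\sigma_z>0. \tag{B.4}$$

We have $\phi(\rho)\ge\lambda\phi(\rho)=\phi(M_1(\theta)\rho)$. Inequality (B.1) then gives $\phi(\rho)\ge(1-\kappa)q\min(\phi_s,\phi_z)$. For $\rho=|0\rangle\langle0|$ it gives $\phi_s\ge(1-\kappa)q\beta\phi_z\sin^2\theta$. Hence

$$\phi(\rho)\ge\theta^2/C\quad\text{for every real density matrix }\rho. \tag{B.5}$$

**The three modes.** Expand

$$\phi\big(M_0(\theta)^l\sigma\big)=r_a\,a_0(\theta)^l+r_c\,c_0(\theta)^l+r_b\,b_0(\theta)^l.$$

Here $r_j=\phi(v_j)\ell_j(\sigma)$, where $v_j$ are the perturbed eigenvectors and $\ell_j$ is their dual basis. All these vectors are bounded, so $r_b=O(1)$.

To find the other two orders, put $T=\operatorname{diag}(1,\theta,\theta^2)$. The matrix $T^{-1}M_y(\theta)T$ extends analytically to $\theta=0$, with value

$$\begin{pmatrix}a_y&0&0\\c_y&c_y&0\\b_y&2b_y&b_y\end{pmatrix}.$$

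For $y=1$, its left eigenvector at $b_1$ is $(*,X,1)$, where $X=2b_1/(b_1-c_1)$. For $y=0$, its right eigenvectors at $a_0$ and $c_0$ are $(1,*,*)$ and $(0,1,Y)$, where $Y=2b_0/(c_0-b_0)$. Undoing the conjugation gives

$$\phi=\phi_z\big(O(\theta^2),\ X\theta+O(\theta^2),\ 1\big),$$

$$v_a=\big(1,\ O(\theta),\ O(\theta^2)\big),\qquad v_c=\big(O(1),\ 1,\ Y\theta+O(\theta^2)\big).$$

Together with (B.2) and (B.4), this yields

$$r_a=O(\theta^2),\qquad r_c=\theta\,(X+Y)\Big(\frac{h_1}{b_1-c_1}+\frac{h_0}{c_0-b_0}\Big)+O(\theta^2).$$

The coefficient of $\theta$ is positive by (B.3). From now on take $\theta<0$, so that $r_c\le-|\theta|/C$.

**Test words.** Let $m$ be the least integer with $\varsigma^m\le\theta^4$, and put $w_l=1^m0^l1^m$. The powers of $M_0(\theta)$ are uniformly bounded. By (B.5), uniformly in $l$ and $\rho$,

$$\frac{P_\rho(w_l)}{\lambda^{2m}\phi(\rho)}=r_b\,b_0(\theta)^l+r_c\,c_0(\theta)^l+O(\theta^2).$$

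Choose a constant $C_0$ with $|\theta|^{C_0}\le\lambda^{2m}\theta^4$ for all small $\theta$. Suppose that some $k$-state HMM and some real state $\rho$ agree within $|\theta|^{C_0}$ on $w_0,\dots,w_{k+1}$. The last display then also holds for $(\pi B_1^m)B_0^l(B_1^m\mathbf 1)$ in place of $P_\rho(w_l)$, for $l\le k+1$. Inequality (4) gives

$$\log(1/|\theta|)\le Ck\log\big(2k+C\log(1/|\theta|)\big). \tag{B.6}$$

### B.4 Proof of Theorem 1(b)

Put $\delta=n^{-1/4}$ and choose $\theta<0$ with $|\theta|^{C_0}=2\delta$. Let $k=\lfloor\log n/(C'\log\log n)\rfloor$. For a large constant $C'$ and all large $n$, (B.6) fails.

Consider vectors indexed by $w_0,\dots,w_{k+1}$. Let $\mathcal Q$ contain the vectors $(P_\rho(w_l))_l$ for all real states $\rho$. Let $\mathcal H$ contain the corresponding vectors for all $k$-state HMMs. Every point of $\mathcal Q$ differs from every point of $\mathcal H$ by more than $2\delta$ in some coordinate.

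Cut the output into $J=\lfloor n/(2m+k+1)\rfloor\ge n/(C\log n)$ blocks of length $2m+k+1$. Let $\widehat P_l$ be the fraction of blocks that begin with $w_l$.

For the qubit, condition each block on all earlier outputs. The average of the resulting conditional probability vectors lies in $\mathcal Q$, because an average of real density matrices is one. For an HMM, condition also on the hidden path up to the start of the block. The average lies in $\mathcal H$, with the empirical distribution of block-start states as its initial row.

In both cases, the Azuma–Hoeffding inequality puts $\widehat P$ within $\delta$ of this average in every coordinate, except with probability $2(k+2)e^{-2J\delta^2}$. The event that $\widehat P$ is within $\delta$ of some point of $\mathcal Q$ therefore shows

$$d_{n,k}\ge1-4(k+2)e^{-2J\delta^2}\ge1-\exp(-n^{1/3})$$

for large $n$. Smaller models are included by adding unreachable states. □

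## C Classical models

Instruments are now arbitrary, and $x=\rho_{10}$ may be complex. Write $Z_0=|0\rangle\langle0|$ and $Z_1=|1\rangle\langle1|$ for the poles.

Suppose a cone is generated by $k$ Hermitian matrices $G_i$ of positive trace, contains the initial state $\rho$, and is invariant under $M_0,M_1$. Normalize the traces to one, and write $\rho=\sum_i\pi_iG_i$ and $M_yG_i=\sum_jB_y[i,j]G_j$ with nonnegative coefficients. Taking traces shows that this is an exact $k$-state HMM. The $G_i$ need not be positive semidefinite.

### C.1 Scales and the proof of Theorem 1(a)

Choose $N$ with $\gamma=\cos(\pi/N)>\kappa$. For $r>0$ and an $N$-th root of unity $\omega$, let $G_{r,\omega}$ be the rank-one matrix with $(s,x,z)=(1,r\omega,r^2)$. Say that $r$ *covers* a positive semidefinite matrix if

$$|x|\le\gamma\min(rs,\ z/r). \tag{C.1}$$

A covered matrix lies in the cone generated by the poles and the $G_{r,\omega}$. Indeed, the convex hull of the roots contains the disc of radius $\gamma$. A combination of the $G_{r,\omega}$ with total weight $|x|/(\gamma r)$ therefore matches $x$, and (C.1) leaves a nonnegative diagonal remainder.

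An image of a positive semidefinite matrix under $M_y$ satisfies $|x|\le\kappa\sqrt{sz}$. It is thus either diagonal or covered by every $r$ within a factor $\gamma/\kappa$ of its scale $\sqrt{z/s}$.

Take a geometric grid of ratio $\gamma/\kappa$ across $[\delta/n,n/\delta]$. As hidden states $G_i$, use the initial state, the poles and the normalized $G_{r,\omega}$ on this grid. There are $O(\log(n/\delta))$ of them.

If $M_yG_i$ is outside their cone, its scale is outside the interval, so $|x|\le(\delta/n)\operatorname{tr}M_yG_i$. Replace it by its diagonal part. This preserves traces and defines an HMM with

$$\sum_y\Big\|M_yG_i-\sum_jB_y[i,j]G_j\Big\|_1\le2\delta/n.$$

For Hermitian $X$, splitting into positive and negative parts gives $\sum_y\|M_yX\|_1\le\|X\|_1$. By induction on $t$,

$$\sum_{|w|=t}\Big\|M_w\rho-\sum_j(\pi B_{w_1}\cdots B_{w_t})_jG_j\Big\|_1\le2t\delta/n.$$

Taking traces at $t=n$ gives TV distance at most $\delta$. □

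### C.2 Three types of instrument

List the Kraus matrices of both noiseless outcomes, and let $\xi_{ij}$ be the vector of their $(i,j)$ entries. Let $\langle\cdot,\cdot\rangle_y$ weight the coordinates of outcome $y$ by $p$ and the others by $q$. Define

$$a_y=\|\xi_{00}\|_y^2,\quad b_y=\|\xi_{11}\|_y^2,\quad e_y=\|\xi_{01}\|_y^2,\quad f_y=\|\xi_{10}\|_y^2,\quad c_y=\kappa\langle\xi_{11},\xi_{00}\rangle_y.$$

These are matrix entries of $M_y$, so they depend continuously on the instrument. Let $a,b,e,f$ denote the sums over $y$. On diagonal states, $\operatorname{diag}\circ\,\mathcal K$ acts by the stochastic matrix $\left(\begin{smallmatrix}a&f\\e&b\end{smallmatrix}\right)$. After exchanging the basis vectors if necessary, every instrument is of one of three types:

- *mixing:* $ef>0$ and $a+b>0$, so the square of this matrix is positive;
- *absorbing:* $f=0$;
- *alternating:* $a=b=0$.

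For an absorbing instrument, $a_y\ge q$, and $M_y$ acts by

$$s'=a_ys+O(|x|+|z|),\qquad x'=c_yx+O(|z|),\qquad z'=b_yz. \tag{C.2}$$

For a density matrix $\rho$, inequality (B.1) then gives

$$M_y\rho\succeq(1-\kappa)q(1-b)Z_0. \tag{C.3}$$

*Proof of (7).* Let $W,V$ be positive coordinate weights whose ratio $t=W/V$ lies in $[t_-,t_+]$. Summing $t^2+t_-t_+\le(t_-+t_+)t$ against $V|\xi|^2$ gives

$$2\sqrt{t_-t_+}\,\|t\xi\|_V\|\xi\|_V\le\|t\xi\|_V^2+t_-t_+\|\xi\|_V^2\le(t_-+t_+)\|\xi\|_W^2.$$

By Cauchy–Schwarz, for every vector $\zeta$,

$$|\langle\xi,\zeta\rangle_W|\,\|\xi\|_V\le\frac{t_-+t_+}{2\sqrt{t_-t_+}}\,\|\xi\|_W^2\,\|\zeta\|_V.$$

Let $W$ be the weight of symbol $y$. For the first inequality take $V=1$, $[t_-,t_+]=[q,p]$ and $(\xi,\zeta)=(\xi_{00},\xi_{11})$. For the second let $V$ be the weight of $y'$, with $[t_-,t_+]=[q/p,p/q]$ and $(\xi,\zeta)=(\xi_{11},\xi_{00})$. □

### C.3 Two constructions that survive perturbation

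Call an instrument *locally bounded* if the exact memory is bounded over some neighborhood of it and all initial states.

**Lemma C.1 (a contracted cone).** Let $\mathcal C$ be a closed convex cone of Hermitian matrices with positive trace on $\mathcal C\setminus\{0\}$. Suppose both $M_y$ preserve $\mathcal C\setminus\{0\}$. Suppose also that, for some $m$, every word of length $m$ maps this set and all density matrices into the interior of $\mathcal C$. Then the instrument is locally bounded.

*Proof.* The trace-one section of $\mathcal C$ is compact. The normalized length-$m$ images form a compact subset of its relative interior. Choose a polytope in the section that contains these images in its own relative interior.

For nearby instruments, words of length $m$ still map the polytope and all density matrices into the cone over the polytope. The matrices $M_wG$, for vertices $G$ and $|w|<m$, still have positive trace. Together with $M_w\rho$ for $|w|<m$, they generate an invariant cone of bounded size that contains $\rho$. □

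**Lemma C.2 (scales that cover their own images).** Fix $0<t<1$. Consider at most four symbol maps, possibly from different instruments, each satisfying

$$|c_y|\le(1-t)\min(a_y,b_y),\qquad\min(a_y,b_y)\ge t,\qquad e_yf_y\le a_yb_y. \tag{C.4}$$

Every density matrix $\rho$ lies in a cone of positive semidefinite matrices that is invariant under all these maps. Its number of generators is bounded in terms of $\kappa$ and $t$.

*Proof.* Choose $N$ with $\gamma>\max(\kappa,1-t)$. Then choose $R\ge3/\sqrt t$ with

$$1-t+\frac3{R\sqrt t}\le\gamma(1-1/R)^2.$$

For each map put $r_-=\sqrt{f_y/b_y}$ and $r_+=\sqrt{a_y/e_y}$, so that $0\le r_-\le r_+\le\infty$. Let $\mathcal W$ be the union of the windows $[r_\pm/R,\ Rr_\pm]$ over all positive finite values. There are at most eight windows.

The image of $G_{r,\omega}$ has $s'=\|\zeta_0\|_y^2$, $z'=\|\zeta_1\|_y^2$ and $x'=\kappa\langle\zeta_1,\zeta_0\rangle_y$, where $\zeta_i=\xi_{i0}+r\omega\xi_{i1}$. For $r\notin\mathcal W$ there are three cases.

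1. If $r<r_-/R$, each $\zeta_i$ equals $\xi_{i0}$ up to relative error $1/R$. The new scale is within a factor two of $r_-\sqrt{b_y/a_y}$, so it lies in $\mathcal W$.
2. If $r>Rr_+$, each $\zeta_i$ equals $r\omega\xi_{i1}$ up to relative error $1/R$. The new scale is within a factor two of $r_+\sqrt{b_y/a_y}$, so it lies in $\mathcal W$.
3. If $Rr_-<r<r_+/R$, then $\zeta_0$ and $\zeta_1$ equal $\xi_{00}$ and $r\omega\xi_{11}$ up to relative error $1/R$. Hence
$$s'\ge a_y(1-1/R)^2,\qquad z'\ge r^2b_y(1-1/R)^2,\qquad|x'|\le r\big(|c_y|+3\sqrt{a_yb_y}/R\big).$$
Since $\sqrt{a_yb_y}\le\min(a_y,b_y)/\sqrt t$, the scale $r$ itself covers the image.

The image of a pole is either diagonal or has scale $r_\pm\sqrt{b_y/a_y}\in\mathcal W$.

Choose a set $\Lambda_0\subset\mathcal W$ of bounded size that comes within a factor $\gamma/\kappa$ of every point of $\mathcal W$. Apply each map to $\rho$ and to every $G_{r,\omega}$ with $r\in\Lambda_0$. Among the scales of the nondiagonal images, let $\Lambda_1$ contain those outside $\mathcal W$.

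Take the cone generated by $\rho$, the poles and the $G_{r,\omega}$ with $r\in\Lambda_0\cup\Lambda_1$. It contains the images of $\rho$, of the poles and of the $\Lambda_0$ generators by construction. It contains the images of the $\Lambda_1$ generators by the three cases. □

### C.4 Proof of Theorem 1(c)

Assume $\mu_2<1$. The set of instruments is compact, so it suffices to show that each one is locally bounded.

*Mixing.* Three applications of (B.1) show that every word of length three maps every density matrix to a positive definite matrix. Apply Lemma C.1 to the positive semidefinite cone. This case needs no condition on $\mu_2$.

*Absorbing, with $b_y<a_y$ for both symbols.* Then $b<1$ and $|c_y|\le\sqrt{a_yb_y}<a_y$. For small $t>0$, (C.2) shows that both maps send the nonzero elements of

$$\mathcal C=\{|x|\le ts,\ |z|\le t^2s\}$$

into its interior. Now start from any density matrix and apply a word $w$. By (C.3) and $M_yZ_0=a_yZ_0$, the image satisfies

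$$s\ge(1-\kappa)q(1-b)\prod_ia_{w_i},\qquad z\le\prod_ib_{w_i}.$$

Thus $z/s$ and $|x|/s\le\sqrt{z/s}$ tend to zero uniformly as $|w|$ grows. Lemma C.1 applies.

*Absorbing, with $b_{y'}\ge a_{y'}$ for some symbol.* Both $b_y$ are positive, since $b_y\ge qb$. The inequalities (7) give $|c_y|\le\mu_2\min(a_y,b_y)$, and $e_yf_y=0$. By continuity, (C.4) holds with one value of $t$ throughout a neighborhood. Lemma C.2 applies.

*Alternating.* Let $\mathcal X$ exchange the basis vectors. It commutes with dephasing. The pairs $(\mathcal XM_y)_y$ and $(M_y\mathcal X)_y$ come from instruments with $a=b=1$, and these fall under the preceding case. For all nearby instruments, Lemma C.2 gives a cone $\mathcal C$ of bounded size that contains the initial state and is invariant under these four maps. Then $M_y\mathcal C\subseteq\mathcal X\mathcal C$ and $M_y\mathcal X\mathcal C\subseteq\mathcal C$, so $\mathcal C+\mathcal X\mathcal C$ is invariant. □

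### C.5 The upper bound in Theorem 1(d)

Assume $\mu_1\le1$. Mixing instruments were handled in Section C.4. If $a=b=0$ or $a=b=1$, the diagonal of $M_y\rho$ is a nonnegative linear function of the diagonal of $\rho$, so two states suffice.

The remaining instruments are absorbing with $b<1$. By (7), $|c_y|<a_y$. Consider the adjoint maps on matrices $E\succeq0$ with $s(E)=1$. Equations (C.2) and (C.3) give

$$s(M_y^*E)=a_y,\qquad|x(M_y^*E)|\le|c_y|\,|x(E)|+C,\qquad M_y^*E\succeq(1-\kappa)q(1-b)I.$$

For a large $R>1$ and a small $t\in(0,1)$, depending on the instrument, both maps $M_y^*/a_y$ therefore send

$$\mathcal E=\{s=1,\ |x|\le R,\ z\ge|x|^2\}\quad\text{into}\quad\mathcal E'=\{s=1,\ |x|\le R-1,\ z\ge|x|^2+t\}.$$

The set $\mathcal E'$ is the sum of its lower boundary and the ray through $Z_1$. That boundary is a compact subset of the relative interior of $\mathcal E$, so it lies in a polytope contained in $\mathcal E$.

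Since $M_y^*Z_1=b_yZ_1$, this polytope and $Z_1$ generate a cone invariant under both adjoints. The cone consists of positive semidefinite matrices and has $I$ in its interior. Its dual cone is polyhedral, is invariant under $M_0,M_1$, contains every density matrix, and has positive trace on its nonzero elements. This gives a finite exact HMM and completes the proof of Theorem 1. □
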